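\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\arabic*)},itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Frag}{\mathrm{Frag}}
\newcommand{\Pat}{\mathrm{Pat}}
\newcommand{\Des}{\mathrm{Des}}
\newcommand{\Cand}{\mathrm{Cand}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\sz}[1]{\lVert #1\rVert}
\newcommand{\FICSL}{\mathcal{FICSL}^{\mathrm{FCP}}}
\newcommand{\DCSL}{\mathcal{DCSL}^{\mathrm{FCP}}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

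\title{Distributional Learning of Graph Languages of Unbounded Treewidth
Generated by Descending Clause Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shoudai, Matsumoto, Suzuki and Uchida gave a learner with polynomial-time update for bounded-degree graph languages generated by fixed-interface clause systems (FICSs) with the finite context property. The learner uses positive data and membership queries. The systems have unary predicates, a single variable in each body atom, and heads taken from a fixed finite family. Each of their languages has bounded treewidth.

We extend this theorem to \emph{descending clause systems}. Here predicates may have several arguments, patterns may be arbitrarily large, and a body atom may contain arbitrary patterns provided that it is smaller than the head. For every degree bound $\Delta$ and width bound $k$, one learner identifies all languages of such systems with the finite context property, with polynomial-time update. These classes include the factor-critical graphs and the Hamiltonian graphs of bounded degree. They therefore include languages of unbounded treewidth and NP-complete languages of connected graphs. The learner never tests membership in its own hypothesis.

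We also bound the convergence. Every target has a representative sample whose cardinality is linear in the number of clauses. For connected graphs, the number of mind changes, the size of the hypotheses, and the number of further examples that suffice for convergence are polynomial in the data read up to the arrival of such a sample.

Finally, we show that if the descent condition is omitted, the finite context property does not imply learnability, even with unlimited computation time.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributional learning, a grammar is inferred from the way in which substructures and contexts combine into members of the target language. The approach goes back to Clark and Eyraud~\cite{CE07}. Under the finite context property (FCP) of Clark~\cite{Cla10} and Yoshinaka~\cite{Yos11}, each nonterminal is described by a few contexts, so that membership queries can expose incorrect rules. On strings, the method has been extended to tuples and copying~\cite{CY14}, to conjunctive rules~\cite{Yos15}, and to nonterminals described by negative contexts or extended regular expressions~\cite{KY21,KY23}.

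For graphs, the corresponding formalisms are hyperedge replacement grammars~\cite{DKH97} and formal graph systems~\cite{USM95}, which are logic programs whose terms are graph patterns. Building on~\cite{SMS16}, Shoudai, Matsumoto, Suzuki and Uchida~\cite{SMSU26} studied the fixed-interface clause systems (FICSs). Their main theorem says that the class $\FICSL_\Delta(m,s,t,w,d)$ is identifiable in the limit from positive data and membership queries, with polynomial-time update. The parameters bound the degree ($\Delta$), the number of clauses ($m$), the number of hyperedges in a head ($s$), the number of body atoms ($t$) and the ranks of variables ($w$). The parameter $d$ fixes a finite family $\mathcal H_d$ of admissible head frames. They ask whether similar bounds hold for predicates of higher arity, and whether FICSs can generate the factor-critical graphs.

Although~\cite{SMSU26} does not assume bounded treewidth, every FICS language has it, because a clause can only assemble its premises along small interfaces. Many constructions in graph theory are of another kind. They take a member of a class and modify it at an arbitrary place, for instance by adding an edge. As a clause, such a step reads $p(x\odot T')\leftarrow p(x\odot T)$, where the variable $x$ stands for the part of the graph that is left unchanged. With these clauses, membership becomes NP-hard even on connected graphs of degree three. This obstructs the learner of~\cite{SMSU26}, which decides when to enlarge its hypothesis by parsing the examples.

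We show that such languages can nevertheless be learned. Our learner replaces parsing by a local test: every true atom visible in the data must follow from strictly smaller true atoms, where truth is decided by membership queries. The smaller atoms need not be examined at once, since they become visible in the data themselves. Most candidate predicates will fail this test, so the learner computes the largest set of predicates that pass it relative to one another. It takes its clauses from the shortest prefix of the data for which this set contains the start predicate.

This strengthens the theorem of~\cite{SMSU26} in three respects. First, the parameters $m$ and $d$ and the family $\mathcal H_d$ disappear, and predicates of any fixed arity are allowed, which answers the first question above. Second, body atoms may contain arbitrary patterns, subject to a descent condition. The learnable classes then contain the factor-critical graphs of degree at most $\Delta$, which no FICS generates when $\Delta\ge3$; this answers the second question. Third, the learner converges to a single hypothesis, and we bound its mind changes and the data that it needs. We also prove that the descent condition cannot simply be dropped.

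Several ingredients are taken from earlier work. Refuting candidate clauses on observed substructures is the standard dual method~\cite{Cla10,Yos11,SMSU26}. Contexts with several holes and negative contexts come from~\cite{CY14} and~\cite{KY21}, and fragments are counted as in Lautemann's parsing algorithm~\cite{Lau90}. Using an oracle to find false clauses and uncovered atoms is the idea of Shapiro's model inference~\cite{Sha83}. That supported atoms of a terminating program are derivable is a familiar principle of logic programming~\cite{AB91}, and descent is a relative of length-boundedness for elementary formal systems~\cite{ASY92}. Sakamoto, Hirata and Arimura~\cite{SHA03} learn hereditary elementary formal systems from equivalence queries and queries about the predicates of the target. In our setting these predicates are hidden, and there are no equivalence queries.

Section~\ref{sec:prelim} defines descending clause systems, and Section~\ref{sec:model} describes the learning model. Section~\ref{sec:main} contains the algorithm, its analysis, the examples of unbounded treewidth, and the negative result.

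\section{Preliminaries}\label{sec:prelim}

A graph is finite, simple and undirected, and its vertices and edges carry labels from fixed finite alphabets. Isomorphic objects are identified. We write $c(G)$ for the number of connected components of $G$. The integers $k\ge1$ and $\Delta\ge1$ are constants, and all polynomials may depend on them.

We use Luks' theorem~\cite{Luk82}: for every fixed degree bound, graph isomorphism is decidable in polynomial time. Labels, interfaces and a bounded number of hyperedges can be encoded by gadgets of bounded size, so the theorem covers all isomorphism tests below.

\subsection{Graph patterns and fragments}

\begin{definition}[Graph with interface]
A \emph{graph with interface} $K$ is a graph with a list of distinct vertices, its \emph{interface}. The length of the list is the \emph{rank} of $K$, and the remaining vertices are \emph{inner}. The \emph{size} $\sz K$ is the number of inner vertices plus the number of edges with at least one inner end. A plain graph $G$ has the empty interface, so $\sz G=|V(G)|+|E(G)|$.
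\end{definition}

\begin{definition}[Pattern and realization]
Every variable has a rank $r\ge0$. A \emph{pattern} $H$ is a graph with interface together with finitely many \emph{hyperedges}. A hyperedge $h$ has a variable $\lambda(h)$ and a list of distinct vertices, its \emph{ports}, whose length is the rank of $\lambda(h)$. A \emph{star} is a pattern with one hyperedge, no edges, and no vertices other than the ports, whose interface is the port list.

A \emph{substitution} $\theta$ maps variables to graphs with interface of the same rank. The \emph{realization} $H\theta$ is obtained by replacing every hyperedge $h$ with a fresh copy of $\theta(\lambda(h))$, whose interface is identified with the ports of $h$. Parallel edges are merged, and the interface of $H$ is kept. The realization is defined only if identified vertices and merged edges have equal labels.
\end{definition}

For a graph with interface $T$, let $x\odot T$ be the pattern with empty interface obtained by attaching a hyperedge with variable $x$ to the interface of $T$. Its realization under $x\mapsto K$ is the \emph{composition} $K\odot T$.

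Let $\theta^\circ$ result from $\theta$ by deleting the inner vertices of every value. Then $H\theta$ is defined if and only if $H\theta^\circ$ is. The deleted vertices and their edges are not shared between copies, and these vertices are inner in $H\theta$. Hence
\begin{equation}\label{eq:size}
\sz{H\theta}=\sz{H\theta^\circ}+\sum_{h}\sz{\theta(\lambda(h))},
\end{equation}
where $h$ ranges over the hyperedges of $H$.

\begin{definition}[Fragment]
A graph with interface $F$ is a \emph{fragment} of a graph with interface $K$ if $F$ is a subgraph of $K$, every inner vertex of $F$ is inner in $K$, and every edge of $K$ at an inner vertex of $F$ belongs to $F$.
\end{definition}

This relation is reflexive and transitive. If $x$ occurs in $H$ and $H\theta$ is defined, then $\theta(x)$ is a fragment of $H\theta$. We use these facts freely.

Fix a set $X_k$ consisting of $k$ variables of each rank $0,\dots,k$. For a set $D$ of graphs, $\Frag(D)$ is the set of fragments of rank at most $k$ of members of $D$. Further, $\Pat(D)$ is the set of patterns $H$ over $X_k$, with at most $k$ hyperedges, such that $H\theta\in\Frag(D)$ for some $\theta$. No member of $\Pat(D)$ has more vertices than the graph from which it is taken.

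\begin{lemma}\label{lem:enum}
If $D$ is a finite set of graphs of degree at most $\Delta$, then $\Frag(D)$ and $\Pat(D)$ can be computed in time polynomial in $\sum_{G\in D}(|V(G)|+2^{c(G)})$. So can the fragment relation on $\Frag(D)$.
\end{lemma}

\begin{proof}
Let $F$ be a fragment of $G\in D$ with interface $\iota$ of length at most $k$. The inner vertices of $F$ form a union of components of $G-\iota$, and $G-\iota$ has at most $c(G)+k\Delta$ components. The fragment is determined by $\iota$, this union, and its edges inside $\iota$. Thus $G$ has at most
\[
(|V(G)|+1)^k\,2^{c(G)+k\Delta+k^2}
\]
fragments of rank at most $k$, counted as concrete subgraphs, and they can be listed. The fragments of rank at most $k$ of any one of them occur in the same list. Isomorphism tests then give the fragment relation.

Suppose that $H\theta$ is a fragment $F_0$ of $G$. The copies substituted for the hyperedges are fragments $F_1,\dots,F_r$ of $G$, where $r\le k$. The vertices of $H$ are the vertices of $F_0$ that are inner in none of $F_1,\dots,F_r$, and its port lists are the interfaces of $F_1,\dots,F_r$. An edge of $F_0$ between two vertices of $H$ must belong to $H$ unless both ends are ports of one hyperedge. So $F_0,\dots,F_r$ determine $H$ up to the choice of variables and of at most $k^3$ edges. We try all these choices. For each, we map every variable to the first $F_i$ assigned to it, and we keep $H$ if the realization is isomorphic to $F_0$.
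\end{proof}

\subsection{Descending clause systems}

\begin{definition}[Clause system]
A predicate $q$ has a \emph{type} $(r_1,\dots,r_a)$, where $a\ge1$. An \emph{atom} is an expression $q(H_1,\dots,H_a)$ in which $H_i$ is a pattern of rank $r_i$. It is a \emph{star atom} if all $H_i$ are stars, and it is \emph{ground} if it has no hyperedges. The size of a ground atom is the sum of the sizes of its arguments.

A \emph{clause} is an expression $A\leftarrow A_1,\dots,A_\ell$ formed from atoms, with $\ell\ge0$. A substitution $\theta$ for all its variables gives an \emph{instance} if all the realizations are defined. The instance has the \emph{premises} $A_i\theta$ and the \emph{conclusion} $A\theta$. A \emph{clause system} $\Gamma$ is a finite set of clauses. Its set $M(\Gamma)$ of \emph{derivable} atoms is the least set of ground atoms that contains the conclusion of an instance whenever it contains the premises. For a predicate $p$ of type $(0)$, put $L(\Gamma,p)=\{G\mid p(G)\in M(\Gamma)\}$.
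\end{definition}

\begin{definition}[Width]
A clause has \emph{width at most $k$} if it has at most $k$ body atoms, each of its atoms has at most $k$ arguments and at most $k$ hyperedges in total, and all arguments and variables have rank at most $k$.
\end{definition}

The width does not restrict the number of vertices and edges in a pattern.

\begin{definition}[Descending clause]\label{def:desc}
A clause $A\leftarrow A_1,\dots,A_\ell$ is \emph{descending} if
\begin{enumerate}
\item the head and the body contain the same variables,
\item no variable occurs more often in any single $A_i$ than in $A$, and
\item for each $i$, either $A_i$ is a star atom, or $\sz{A_i\theta}<\sz{A\theta}$ in every instance.
\end{enumerate}
A system is descending, or has width at most $k$, if all its clauses have that property.
\end{definition}

\begin{lemma}\label{lem:desc}
In an instance of a descending clause, no premise is larger than the conclusion. Whether a clause of width at most $k$ is descending can be decided in polynomial time.
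\end{lemma}

\begin{proof}
By~\eqref{eq:size} and condition~(2),
$\sz{A\theta}-\sz{A_i\theta}\ge\sz{A\theta^\circ}-\sz{A_i\theta^\circ}$.
A star atom has $\sz{A_i\theta^\circ}=0$, which together with condition~(3) gives the first claim. The inequality also shows that condition~(3) needs to be checked only for substitutions whose values have no inner vertices. Their number is bounded by a constant.
\end{proof}

An FICS~\cite{SMSU26} is a system with unary predicates whose body atoms are star atoms, matched with the hyperedges of the head through their variables. Every FICS is descending. So is its analogue of higher arity, in which these stars are grouped into body atoms with several arguments.

\subsection{The finite context property}

\begin{definition}[Context and descriptor]
A \emph{context} of type $(r_1,\dots,r_a)$ is a pattern $C$ over $X_k$ with empty interface and at most $k$ hyperedges, together with a listing $z_1,\dots,z_a$ of the distinct variables occurring in it, where $z_i$ has rank $r_i$. For a tuple $\bar K=(K_1,\dots,K_a)$, let $C[\bar K]$ be the realization under $z_i\mapsto K_i$. Relative to a language $L$, the context \emph{accepts} $\bar K$ if $C[\bar K]$ is defined and belongs to $L$.

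A \emph{descriptor} $\delta$ is a set of at most $k$ contexts of one type, each marked positive or negative, at least one of them positive. Descriptors serve as predicates of that type. A ground atom $\delta(\bar K)$ is \emph{true} if all positive contexts of $\delta$ accept $\bar K$ and no negative one does.
\end{definition}

Let $\Box$ be the context with no vertices and one hyperedge of rank $0$. Let $\delta_0$ be the descriptor consisting of $\Box$ alone. Then $\delta_0(G)$ is true exactly when $G\in L$.

\begin{definition}[Finite context property]
The pair $(\Gamma,p)$ has the \emph{$k$-FCP} if for every predicate $q$ there is a descriptor $\delta_q$ of the same type such that, for all $\bar K$,
\[
q(\bar K)\in M(\Gamma)\iff\delta_q(\bar K)\text{ is true relative to }L(\Gamma,p).
\]
We always take $\delta_p=\delta_0$. The class $\DCSL_\Delta(k)$ consists of the languages $L(\Gamma,p)$ of graphs of degree at most $\Delta$ such that $\Gamma$ is descending, $\Gamma$ has width at most $k$, and $(\Gamma,p)$ has the $k$-FCP.
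\end{definition}

A system whose only predicate is $p$ has the $k$-FCP automatically.

The FCP of~\cite{SMSU26} is the case in which every descriptor is one positive context of the form $z\odot G_q$. (As in the proofs there, $G_q$ is understood to be composable with every graph derivable from $q$.) Clauses whose head predicate is neither $p$ nor used in a body can be deleted, and all other predicates have rank at most $w$. Therefore
\begin{equation}\label{eq:incl}
\FICSL_\Delta(m,s,t,w,d)\subseteq\DCSL_\Delta(\max\{s,t,w,1\})
\qquad\text{for all $m$, $d$ and $\mathcal H_d$.}
\end{equation}

\section{Learning Model}\label{sec:model}

\begin{definition}[Presentation and learner]
A \emph{positive presentation} of a nonempty language $L_*$ is a sequence $G_1,G_2,\dots$ whose set of members is $L_*$. At stage $n$, a \emph{learner} reads $G_n$, asks \emph{membership queries} of the form ``$G\in L_*$?'', and outputs a clause system with a start predicate. We put
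\[
D_n=\{G_1,\dots,G_n\},\qquad
S_n=\sum_{i=1}^n\bigl(|V(G_i)|+2^{c(G_i)}\bigr).
\]
\end{definition}

For connected graphs, $S_n$ is the total number of vertices up to a constant factor.

\begin{definition}[Identification and efficiency]
A learner \emph{identifies $L_*$ in the limit} if, on every positive presentation, all but finitely many of its hypotheses generate $L_*$. A \emph{mind change} is a stage whose hypothesis differs from the preceding one. The learner \emph{converges} if it makes finitely many mind changes. It has \emph{polynomial-time update} if stage $n$ takes time polynomial in $\sum_{i\le n}(|V(G_i)|+1)$. The learner is charged for writing a query, but not for the computation of the answer.
\end{definition}

\begin{remark}\label{rem:delay}
Identification and polynomial-time update are the criteria of~\cite{SMSU26}. Taken alone they are weak. Any effective enumeration of uniformly decidable languages can be learned by exhaustive search with membership queries~\cite{Gol67}, and the search can be spread over so many stages that each stage is fast~\cite{Pit89}. For this reason our main theorem also bounds the data, and hence the total computation, that suffices to reach a correct hypothesis.
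\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Learning algorithm}

From now on, truth refers to the target $L_*$. The learner uses examples in two roles. A finite nonempty \emph{basis} $B\subseteq L_*$ supplies the predicates and the clauses. A set $E\subseteq L_*$ supplies the \emph{evidence} on which they are tested. In the analysis, $E$ may be infinite.

\begin{definition}[Candidates and refutation]
Let $\Des(B)$ be the set of descriptors whose contexts have their patterns in $\Pat(B)$; it contains $\delta_0$. Let $\Cand(B)$ be the set of descending clauses of width at most $k$ with predicates in $\Des(B)$ and patterns in $\Pat(B)$.

The set $E$ \emph{refutes} a clause if some substitution with values in $\Frag(E)$ gives an instance with true premises and a false conclusion. We write $\Gamma(B,E)$ for the set of clauses in $\Cand(B)$ that $E$ does not refute.
\end{definition}

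Refutation removes unsound clauses. The next two definitions allow the learner to notice that clauses are missing.

\begin{definition}[Support]
A ground atom $\beta$ is a \emph{part} of a ground atom $\alpha$ if every argument of $\beta$ is a fragment of some argument of $\alpha$. Let $Q$ be a set of descriptors. We say that $\alpha$ is \emph{$Q$-supported by $\Gamma$} if there is a sequence $\beta_1,\dots,\beta_r=\alpha$ of parts of $\alpha$ such that each $\beta_i$ is the conclusion of an instance of a clause of $\Gamma$ in which every premise is
\begin{enumerate}
\item one of $\beta_1,\dots,\beta_{i-1}$, or
\item a true atom with predicate in $Q$ and size less than $\sz\alpha$.
\end{enumerate}
\end{definition}

\begin{definition}[Viable basis]
A ground atom is \emph{observed in $E$} if it is true and its arguments lie in $\Frag(E)$. A set $Q\subseteq\Des(B)$ is \emph{self-supporting} for $(B,E)$ if every atom that is observed in $E$ and has its predicate in $Q$ is $Q$-supported by $\Gamma(B,E)$. Support is monotone in $Q$, so the union $Q(B,E)$ of all self-supporting sets is self-supporting. The basis $B$ is \emph{viable for $E$} if $\delta_0\in Q(B,E)$.
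\end{definition}

More evidence refutes more clauses and makes more atoms observed. Hence
\begin{equation}\label{eq:mono}
E\subseteq E'\quad\Longrightarrow\quad
\Gamma(B,E')\subseteq\Gamma(B,E)\ \text{ and }\ Q(B,E')\subseteq Q(B,E).
\end{equation}

Algorithm~\ref{alg:test} computes both sets. Every removal in its loop preserves the inclusion $Q\supseteq Q(B,E)$. Indeed, while this inclusion holds, every observed atom with predicate in $Q(B,E)$ is $Q$-supported. The final set is self-supporting, so it equals $Q(B,E)$.

The learner is Algorithm~\ref{alg:learn}. It keeps the first representative that it meets of each isomorphism class and lists clauses in a fixed order, so equal clause sets give identical outputs.

\begin{algorithm}[t]
\caption{Construction of $\Gamma(B,E)$ and $Q(B,E)$}\label{alg:test}
\begin{algorithmic}[1]
\Require A basis $B$, evidence $E$, and a membership oracle for $L_*$
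\Ensure $\Gamma(B,E)$ and $Q(B,E)$
\State $\Gamma\gets\{\gamma\in\Cand(B)\mid E\text{ does not refute }\gamma\}$
\State $Q\gets\Des(B)$
\While{some $\delta(\bar K)$ with $\delta\in Q$ is observed in $E$ and is not $Q$-supported by $\Gamma$}
  \State $Q\gets Q\setminus\{\delta\}$
\EndWhile
\State \Return $\Gamma$ and $Q$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The learner for $\DCSL_\Delta(k)$}\label{alg:learn}
\begin{algorithmic}[1]
\Require A positive presentation $G_1,G_2,\dots$ and a membership oracle for $L_*$
\Ensure Hypotheses $(\Gamma_n,\delta_0)$
\For{$n=1,2,\dots$}
  \State Run Algorithm~\ref{alg:test} on $(D_j,D_n)$ for $j=1,\dots,n$
  \State $j_n\gets$ the least $j\le n$ such that $D_j$ is viable for $D_n$, or $n$ if there is none
  \State Output $(\Gamma_n,\delta_0)$, where $\Gamma_n=\Gamma(D_{j_n},D_n)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $L_*=L(\Gamma_*,p_*)\in\DCSL_\Delta(k)$ be nonempty, and fix descriptors $\delta_q$ for $\Gamma_*$. We delete every clause that has no instance with derivable premises, and every negative context that accepts nothing. We also rename the variables of each clause into $X_k$. These steps change neither derivability nor truth. Let $\Gamma_*^\delta$ result from $\Gamma_*$ by replacing each predicate $q$ with $\delta_q$.

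\begin{definition}[Representative sample]
A finite set $D\subseteq L_*$ is \emph{representative} if $\Gamma_*^\delta\subseteq\Cand(D)$.
\end{definition}

Thus a sample is representative as soon as each pattern and each context of the target occurs somewhere in it.

\begin{lemma}\label{lem:rep}
There is a representative sample of at most $(2k+1)|\Gamma_*|$ graphs.
\end{lemma}

\begin{proof}
For every clause choose an instance with derivable premises, for example a smallest one. For each of its at most $k+1$ atoms $q(\bar K)$, take the graph $C[\bar K]\in L_*$, where $C$ is a positive context of $\delta_q$. Each $K_i$ is a fragment of this graph. So all patterns of the clause belong to $\Pat(D)$ for any sample $D$ containing the chosen graphs.

Every predicate occurring in $\Gamma_*$ has a derivable atom. Hence there are at most $|\Gamma_*|$ predicates, and each of their contexts $C$ accepts some tuple $\bar K$. Adding one graph $C[\bar K]$ for each of these at most $k|\Gamma_*|$ contexts puts all $\delta_q$ into $\Des(D)$. Finally, renaming predicates affects neither descent nor width.
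\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For all $k$ and $\Delta$ there is a polynomial $P$ with the following property. Let $G_1,G_2,\dots$ be a positive presentation of $L_*\in\DCSL_\Delta(k)$. Let $n_0$ be the first stage at which $D_{n_0}$ is representative, and let $b$ be the largest number of vertices of a graph in $D_{n_0}$. Then the following hold for Algorithm~\ref{alg:learn}.
\begin{enumerate}
\item It converges to a descending system of width at most $k$ that generates $L_*$.
\item Stage $n$ takes time at most $P(S_n)$.
\item It makes at most $P(S_{n_0})$ mind changes, and every hypothesis has length at most $P(S_{n_0})$.
\item For $N\in\mathbb N\cup\{\infty\}$, let $E_N$ be the set of graphs in $L_*$ with at most $b+kN$ vertices. There is a set $W\subseteq E_N$ of at most $P(S_{n_0})$ graphs such that all stages $n\ge n_0$ with $W\subseteq D_n\subseteq E_N$ have the same hypothesis, and its language agrees with $L_*$ on all graphs of size at most $N$.
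\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the graphs in $L_*$ are connected. By~(2) and~(4), \emph{any} representative sample can be continued so that the learner becomes correct up to size $N$ after a total computation polynomial in $N$ and the size of that sample. Spreading an exhaustive search over many stages does not yield such a bound. The set $W$ depends on $D_{n_0}$, so we do not claim a characteristic sample in the sense of~\cite{dlH97}.
\end{remark}

\subsection{Identification in the limit}

The argument has three steps. A representative basis is always viable. A basis that is viable for $E_N$ gives a hypothesis that is correct up to size $N$. Finally, a small subset of the evidence has the same effect as all of it. We keep the notation of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:viable}
A representative sample $B$ is viable for every $E\subseteq L_*$.
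\end{lemma}

\begin{proof}
Consider an instance of a clause of $\Gamma_*^\delta$ with true premises. By the $k$-FCP, the corresponding premises in $\Gamma_*$ are derivable. So is the corresponding conclusion, and hence the conclusion of the given instance is true. Thus no clause of $\Gamma_*^\delta$ is refuted, and $\Gamma_*^\delta\subseteq\Gamma(B,E)$.

Let $Q_*$ be the set of predicates of $\Gamma_*^\delta$. It is a subset of $\Des(B)$, and it contains $\delta_0$ because $L_*\ne\emptyset$. We show that every true atom $\alpha=\delta_q(\bar K)$ with $\delta_q\in Q_*$ is $Q_*$-supported by $\Gamma_*^\delta$.

Take a derivation tree of $q(\bar K)$ in $\Gamma_*$. Mark the root, and recursively mark every child of a marked node that comes from a star atom. The arguments of such a child are values of variables occurring in the head of the clause. They are therefore fragments of arguments of the parent. Hence every marked node is a part of the root, and by Lemma~\ref{lem:desc} its size is at most $\sz\alpha$. An unmarked child of a marked node is derivable and is strictly smaller than its parent, so its size is less than $\sz\alpha$.

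Now list the marked nodes with children before parents, and replace all predicates by their descriptors. The unmarked children become true atoms with predicates in $Q_*$, so this list witnesses support. Thus $Q_*$ is self-supporting, and $\delta_0\in Q(B,E)$.
\end{proof}

\begin{lemma}\label{lem:correct}
Let $j\le n_0$ and $N\in\mathbb N\cup\{\infty\}$, and put $\Gamma=\Gamma(D_j,E_N)$ and $Q=Q(D_j,E_N)$.
\begin{enumerate}
\item Every atom in $M(\Gamma)$ of size at most $N$ is true.
\item Every true atom of size at most $N$ with predicate in $Q$ belongs to $M(\Gamma)$.
\end{enumerate}
In particular, if $D_j$ is viable for $E_N$, then $L(\Gamma,\delta_0)$ and $L_*$ agree on graphs of size at most $N$.
\end{lemma}

\begin{proof}
We first show that every true atom $\delta(\bar K)$ of size at most $N$ with $\delta\in\Des(D_j)$ is observed in $E_N$. Let $C$ be a positive context of $\delta$. It has at most $b$ vertices and at most $k$ hyperedges, and each hyperedge contributes at most $N$ further vertices to $C[\bar K]$. Hence $C[\bar K]\in E_N$, and every $K_i$ is a fragment of this graph.

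We prove (1) by induction on the height of a derivation. Let the last step be an instance of $\gamma\in\Gamma$ with substitution $\theta$. Its premises have size at most $N$ by Lemma~\ref{lem:desc}. They are true by induction, and therefore observed in $E_N$. Every variable of $\gamma$ occurs in the body, so all values of $\theta$ lie in $\Frag(E_N)$. Since $E_N$ does not refute $\gamma$, the conclusion is true. This includes clauses with empty body, which have no variables.

We prove (2) by induction on size. An atom $\alpha$ as in (2) is observed in $E_N$, so it is $Q$-supported by $\Gamma$ through a sequence $\beta_1,\dots,\beta_r$. A premise that is not an earlier member of the sequence is true, has its predicate in $Q$, and is smaller than $\alpha$. It is derivable by induction. Hence $\beta_1,\dots,\beta_r=\alpha$ are derivable in turn.
\end{proof}

\begin{lemma}\label{lem:compress}
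Every $E\subseteq L_*$ has a subset $W$ with
\[
|W|\le k\,|\Cand(D_{n_0})|+k\,n_0\,|\Des(D_{n_0})|
\]
such that $\Gamma(D_j,D)=\Gamma(D_j,E)$ and $Q(D_j,D)=Q(D_j,E)$ whenever $j\le n_0$ and $W\subseteq D\subseteq E$.
\end{lemma}

\begin{proof}
For every clause in $\Cand(D_{n_0})$ that $E$ refutes, fix a refuting substitution. The clause has at most $k$ variables. For each value, put into $W$ a graph of $E$ that has this value as a fragment. Then $D$ and $E$ refute the same clauses of $\Cand(D_{n_0})$. Since $\Cand(D_j)\subseteq\Cand(D_{n_0})$, the first equality follows.

Next, for every $j\le n_0$, fix a complete sequence of removals in the loop of Algorithm~\ref{alg:test} on $(D_j,E)$. Such a sequence exists also for infinite $E$, and its length is at most $|\Des(D_j)|$. Each removal is caused by one observed atom. For each of the at most $k$ arguments of this atom, put into $W$ a graph of $E$ that has it as a fragment.

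These atoms are observed in $D$. Whether an atom is supported depends only on $L_*$, the clause set and $Q$, and the clause sets for $D$ and $E$ are equal. So the same removals can be performed on $(D_j,D)$. They preserve $Q\supseteq Q(D_j,D)$ and end with $Q=Q(D_j,E)$. Hence $Q(D_j,D)\subseteq Q(D_j,E)$, and~\eqref{eq:mono} gives the reverse inclusion.
\end{proof}

\subsection{Polynomial-time update and polynomial convergence}

\begin{lemma}\label{lem:time}
The total lengths of $\Des(D_n)$ and $\Cand(D_n)$, and the running time of stage $n$ of Algorithm~\ref{alg:learn}, are polynomial in $S_n$.
\end{lemma}

\begin{proof}
Since $n\le S_n$, it is enough to consider Algorithm~\ref{alg:test} on one pair $(D_j,D_n)$ with $j\le n$. By Lemma~\ref{lem:enum}, we obtain $\Pat(D_j)$, $\Frag(D_n)$ and the fragment relation in polynomial time. A descriptor is given by at most $k$ patterns and a bounded amount of further information. A candidate is given by at most $k+1$ descriptors and $k(k+1)$ patterns. By Lemma~\ref{lem:desc}, $\Des(D_j)$ and $\Cand(D_j)$ can therefore be listed in polynomial time.

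Form the list $I$ of all instances of candidates with values in $\Frag(D_n)$. There are at most $|\Frag(D_n)|^k$ for each candidate. The arguments of the atoms in $I$ have at most $(k+1)S_n$ vertices and degree at most $(k+1)\Delta$. Determine the truth of every atom in $I$, and of every atom with predicate in $\Des(D_j)$ and arguments in $\Frag(D_n)$. Each of these polynomially many atoms requires at most $k$ membership queries of polynomial size. This yields $\Gamma(D_j,D_n)$ and the observed atoms.

It remains to test whether an observed atom $\alpha$ is $Q$-supported. Every variable of a candidate occurs in its head. So an instance whose conclusion is a part of $\alpha$ has all its values in $\Frag(D_n)$, and it belongs to $I$. Consider these instances for the unrefuted clauses. Repeatedly mark the conclusion of one in which every premise is already marked, or is true, smaller than $\alpha$, and has its predicate in $Q$. The atom $\alpha$ is $Q$-supported exactly when it is eventually marked. This takes at most $|I|$ rounds, and atoms are compared by Luks' algorithm. Finally, the loop of Algorithm~\ref{alg:test} makes at most $|\Des(D_j)|$ removals.
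\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The stage $n_0$ exists by Lemma~\ref{lem:rep}, and part~(2) is Lemma~\ref{lem:time}.

For part~(4), apply Lemma~\ref{lem:compress} to $E_N$. By Lemma~\ref{lem:time}, the resulting set $W$ has cardinality polynomial in $S_{n_0}$. Let $j$ be least such that $D_j$ is viable for $E_N$. Lemma~\ref{lem:viable} gives $j\le n_0$. If $n\ge n_0$ and $W\subseteq D_n\subseteq E_N$, then Lemma~\ref{lem:compress} shows that $j_n=j$ and $\Gamma_n=\Gamma(D_j,E_N)$. This system does not depend on $n$, and it is correct up to size $N$ by Lemma~\ref{lem:correct}.

Part~(1) is the case $N=\infty$, since $E_\infty=L_*$ and the finite set $W$ is eventually contained in $D_n$.

For part~(3), note that $j_n\le n_0$ for all $n$. This is trivial for $n<n_0$ and follows from Lemma~\ref{lem:viable} otherwise. Hence every hypothesis is a subset of $\Cand(D_{n_0})$. By~\eqref{eq:mono}, a basis that is not viable for $D_n$ is not viable for $D_{n+1}$, so $j_n$ is nondecreasing. A clause $\gamma$ lies in $\Gamma_n$ exactly when $\gamma\in\Cand(D_{j_n})$ and $D_n$ does not refute $\gamma$. Once the first condition holds, it continues to hold, and once the second fails, it continues to fail. So each clause enters the hypothesis at most once and leaves it at most once. There are therefore at most $2|\Cand(D_{n_0})|$ mind changes.
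\end{proof}

For connected graphs, part~(2) is polynomial-time update. The term $2^{c(G)}$ accounts for components of a fragment that do not meet its interface, which the boundary representations of~\cite{SMSU26} do not record. To cover all languages in~\eqref{eq:incl}, we let examples with more than logarithmically many components wait. This is the only place where work is postponed.

\begin{corollary}\label{cor:update}
The class $\DCSL_\Delta(k)$ is identifiable in the limit from positive data and membership queries by a converging learner with polynomial-time update. In particular, for fixed $\Delta,s,t,w$, one such learner handles $\FICSL_\Delta(m,s,t,w,d)$ for all $m$, $d$ and $\mathcal H_d$.
\end{corollary}

\begin{proof}
Put $T_n=\sum_{i\le n}(|V(G_i)|+1)$. At stage $n$, pass to Algorithm~\ref{alg:learn} every $G_i$ with $i\le n$ and $2^{c(G_i)}\le T_n$ that has not yet been passed. Output its latest hypothesis, or the empty system if there is none. Since $T_n\to\infty$, the passed graphs form a positive presentation of $L_*$. The sum of $|V(G)|+2^{c(G)}$ over the graphs passed up to stage $n$ is at most $T_n+T_n^2$. Now apply parts (1) and (2) of Theorem~\ref{thm:main} and the inclusion~\eqref{eq:incl}.
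\end{proof}

\subsection{Languages beyond fixed-interface clause systems}

We first show that local inductive constructions give descending systems. A \emph{rule} of rank $r$ is a pair $(R,R')$ of graphs with interface of rank $r$. It \emph{transforms} $K\odot R$ into $K\odot R'$ whenever both compositions are defined and no edges are merged in either. For a class $L$, let $L_\Delta$ be the set of its members of degree at most $\Delta$.

\begin{lemma}\label{lem:rules}
Let $L$ be closed under a finite set of rules of rank at most $r$, where $r\ge1$. Suppose that all but finitely many graphs in $L_\Delta$ result, by one of the rules, from a graph of smaller size in $L_\Delta$. Then $L_\Delta\in\DCSL_\Delta(r\Delta)$.
\end{lemma}

\begin{proof}
The rules may violate the degree bound, so we enlarge them until they display all edges at the affected vertices. Suppose that a rule transforms $G=K\odot R$ into $G'=K\odot R'$, where $G,G'\in L_\Delta$ and $\sz G<\sz{G'}$. Let $\iota$ be the interface of $K$, and let $Y$ list the inner vertices of $K$ adjacent to $\iota$. Then $|Y|\le r\Delta$. Let $J$ consist of the vertices of $\iota$ and $Y$ and of all edges of $K$ that meet $\iota$. Glue $J$ along $\iota$ to $R$ and to $R'$, and give the results the interface $Y$. Call them $T$ and $T'$, and form the clause
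\[
p(x\odot T')\leftarrow p(x\odot T).
\]
Only finitely many clauses arise in this way. Substituting $K-\iota$ with interface $Y$ for $x$ gives the instance $p(G')\leftarrow p(G)$.

Consider any instance $x\mapsto Z$. Neither $T$ nor $T'$ has an edge inside $Y$, so
$\sz{Z\odot T'}-\sz{Z\odot T}=\sz{G'}-\sz G>0$.
Thus the clause is descending. The graph obtained by gluing $Z$ to $J$ has the same edges inside $\iota$ as $K$, so the rule transforms $Z\odot T$ into $Z\odot T'$. The vertices of $Z$ have equal degrees in these two graphs, and the other vertices of $Z\odot T'$ have the same degrees as in $G'$. Hence $Z\odot T\in L_\Delta$ implies $Z\odot T'\in L_\Delta$.

Add the clause $p(G)\leftarrow$ for each of the finitely many exceptional graphs. The system generates only members of $L_\Delta$, and by induction on size it generates all of them. It has width at most $r\Delta$, and its only predicate is $p$.
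\end{proof}

A nonempty graph is \emph{factor-critical} if the deletion of any one vertex leaves a graph with a perfect matching. By Lov\'asz's theorem~\cite{Lov72}, a graph is factor-critical if and only if it can be built from a single vertex by repeatedly attaching an \emph{odd ear}. This is a path of odd length whose inner vertices are new and whose two ends, which may coincide, are old. In the next theorem all vertices have one label, and so do all edges.

\begin{theorem}[Unbounded treewidth]\label{thm:examples}
Let $\Delta\ge3$. The factor-critical graphs of degree at most $\Delta$ form a language in $\DCSL_\Delta(2\Delta)$, and so do the Hamiltonian graphs of degree at most $\Delta$. Both languages have unbounded treewidth, and no FICS generates a language containing either of them.
\end{theorem}

\begin{proof}
Let $O$ consist of two isolated interface vertices, and let $P_i$ be the path of length $i$ with its ends as interface.

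For factor-critical graphs, use the rules $(O,P_1)$, $(O,P_3)$ and $(P_2,P_4)$, and the rule of rank $1$ that attaches a triangle to a vertex. Each rule attaches an odd ear or lengthens an ear by two, so the class is closed under them. Conversely, consider the last ear of a factor-critical graph with more than one vertex. If its length is $1$ or $3$, delete it. If its length is at least $5$, it contains a copy of $P_4$ with distinct ends, which we replace by $P_2$. The result is a smaller factor-critical graph of no larger degree.

For Hamiltonian graphs, use $(O,P_1)$ and $(P_2,P_3)$. Both preserve Hamiltonicity, since a Hamiltonian cycle uses both edges at a vertex of degree two. In a Hamiltonian graph other than the triangle we can delete an edge outside a Hamiltonian cycle, or else the graph is a cycle of length at least four and can be shortened. Lemma~\ref{lem:rules} applies in both cases.

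Given $r$, take a long odd cycle, divide it into $r$ long arcs, and join every two arcs by a chord, so that no two chords share an end. This graph has degree at most three and is Hamiltonian. It is factor-critical because it has a spanning odd cycle. Contracting the arcs gives the complete graph on $r$ vertices, so its treewidth is at least $r-1$.

The last claim follows by the usual argument for hyperedge replacement. Suppose that every head pattern of an FICS has at most $h$ vertices. By induction, every derivable graph has a tree decomposition with bags of at most $h$ vertices whose root bag contains the interface. Indeed, take the vertices of the head pattern as the root bag, and attach the decompositions of the substituted copies. So the treewidth of the generated graphs is bounded.
\end{proof}

Both languages consist of connected graphs, so Algorithm~\ref{alg:learn} learns them without postponing any example. The second is NP-complete, because Hamiltonicity is NP-complete on cubic graphs~\cite{GJT76}.

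Descending systems also capture the primal counterpart of the FCP, the finite kernel property~\cite{Yos11}, and they do so without any bound on the size of clauses. Call an FICS \emph{context-free} if no variable is repeated in a head and every choice of derivable atoms for the body predicates of a clause gives an instance, that is, labels never clash. Let it generate $L$. It has the \emph{$k$-finite kernel property} if for every predicate $q$ there is a nonempty set $\mathcal Z_q$ of at most $k$ graphs derivable from $q$ with the following property: if $K\odot Z\in L$ for all $Z\in\mathcal Z_q$, then $K\odot Y\in L$ for all $Y$ derivable from $q$.

\begin{proposition}\label{prop:kernel}
Let $L$ have degree at most $\Delta$ and be generated by a context-free FICS with ranks at most $k$ and the $k$-finite kernel property. Then $L\in\DCSL_\Delta(k)$.
\end{proposition}

\begin{proof}
The argument follows the pattern of graph reduction~\cite{ACPS93}. Let $z$ be the largest size of a graph in any $\mathcal Z_q$, and call $Y$ \emph{large} if $\sz Y>z+k^2$. Take the clause $p(G)\leftarrow$ for each $G\in L$ that is not large. Take also
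\[
p(x\odot Y)\leftarrow p(x\odot Z_1),\dots,p(x\odot Z_f),
\qquad\text{where }\mathcal Z_q=\{Z_1,\dots,Z_f\},
\]
for each large $Y$ such that $q(Y)$ follows in one step from derivable premises none of which is large. There are finitely many such clauses, all of width at most $k$. They are descending, since $\sz{K\odot Y}-\sz{K\odot Z_i}\ge\sz Y-\sz{Z_i}-k^2>0$. By the kernel property they generate only members of $L$.

Let $G\in L$ be large, and choose a lowest node $q(Y)$ with $Y$ large in a derivation tree of $G$. The rest of the tree determines a graph with interface $K$ such that $G=K\odot Y$. Replacing the subtree by a derivation of $q(Z_i)$ shows that $K\odot Z_i\in L$. These graphs are smaller than $G$, so $G$ is generated, by induction on size.
\end{proof}

The system constructed here may be exponentially larger than the given FICS. The bounds of Lemma~\ref{lem:rep} and Theorem~\ref{thm:main} refer to the constructed system.

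\subsection{The role of descent}

Conditions (2) and (3) of Definition~\ref{def:desc} cannot be omitted together, even if the learner has unlimited time and is not required to converge to a single hypothesis. The proof is a diagonalization with the recursion theorem, of the kind customary in inductive inference. It uses three vertex labels.

\begin{theorem}[Failure without descent]\label{thm:negative}
Let $\mathcal C$ be the class of languages $L(\Gamma,p)$ of labeled paths such that $\Gamma$ has width at most $6$, every clause has the same variables in its head and its body, and the FCP holds with one positive context for each predicate. No computable learner identifies $\mathcal C$ in the limit from positive data and membership queries.
\end{theorem}

\begin{proof}
\emph{Encoding.} Represent $y\in\mathbb N$ by the path with $y$ inner vertices, with all vertices labeled $a$ and with its ends as interface. For a constant $u\ge0$, represent the term $x+u$ by a hyperedge $x$ followed by a path of $u$ edges. A realization of this pattern represents a number only if the value of $x$ does. Consider a Horn program over $\mathbb N$ with terms $0$ and $x+u$, in which every clause has the same variables in its head and its body. By induction on derivations, its encoding derives exactly the encodings of its consequences.

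Number the predicates $q_1,q_2,\dots$. If $q_i$ has arity $r$, let $C_i$ be the context
\[
\$^i\;\#\,a\langle z_1\rangle a\;\#\,a\langle z_2\rangle a\;\cdots\;\#\,a\langle z_r\rangle a\;\#.
\]
Here each letter is a labeled vertex, $\langle z\rangle$ is a hyperedge on its two neighbors, and all other consecutive vertices are adjacent. Add the clauses $p(C_i)\leftarrow q_i(z_1,\dots,z_r)$. The generated language consists of the paths $C_i[\bar y]$, called \emph{codes}, of the derivable atoms $q_i(\bar y)$.

Suppose that $C_i[\bar K]$ is a code. Its initial segment $\$^i\#$ shows that it is a code for $q_i$. Since it is a path, each $K_l$ is a path between its interface vertices. Counting the labels $\$$ and $\#$ shows that each $K_l$ represents a number. Thus $C_i$ accepts exactly the tuples derivable from $q_i$, and the FCP holds.

\emph{The programs.} Let $U_0,U_1,\dots$ be a standard numbering of the recursively enumerable sets. From $e$ one can compute a deterministic three-counter machine, with non-halting initial state $0$, that halts from the counter values $(y,0,0)$ if and only if $y\in U_e$~\cite{Min67}. Take the clauses $\num(0)\leftarrow$ and $\num(x+1)\leftarrow\num(x)$, together with
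\begin{align*}
s_i(y,\tau,f+1,\bar c)&\leftarrow s_{i'}(y,\tau,f,\bar c\,')
 &&\text{for each transition }(i,\bar c)\to(i',\bar c\,'),\\
s_i(y,\tau,f,\bar c)&\leftarrow\num(y),\num(\tau),\num(f),\num(\bar c)
 &&\text{for each halting state }i,\\
s_i(y,\tau,0,\bar c)&\leftarrow s_0(y,\tau+1,\tau+1,y,0,0),\num(\bar c)
 &&\text{for each state }i.
\end{align*}
Transitions are written with the terms $0$, $x$ and $x+1$, and $\num(\bar c)$ abbreviates three atoms. Read backwards, the clauses run the machine for $f$ steps and then restart it on $y$ with a larger step bound. For $U=U_e$, it follows that
\begin{equation}\label{eq:truth}
s_i(y,\tau,f,\bar c)\text{ is derivable}\iff
\text{the machine halts from $(i,\bar c)$ within $f$ steps, or }y\in U.
\end{equation}
If we add, for a fixed $u$ and all $i$, the clauses
\[
s_i(y+u,\tau,f,\bar c)\leftarrow\num(y),\num(\tau),\num(f),\num(\bar c),
\]
then~\eqref{eq:truth} holds for $U=U_e\cup[u,\infty)$.

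For any $U\subseteq\mathbb N$, let $L(e,U)$ consist of the codes of all atoms $\num(y)$ and of all atoms satisfying the right side of~\eqref{eq:truth}. This infinite language is decidable from $e$ with an oracle for $U$. It contains the code $g_y$ of $s_0(y,0,0,0,0,0)$ exactly when $y\in U$. It belongs to $\mathcal C$ if $U=U_e$ or $U=U_e\cup[u,\infty)$. We present it in the order of a fixed effective listing of all graphs.

\emph{Diagonalization.} Suppose that a learner identifies $\mathcal C$. By the recursion theorem, we may enumerate a set $U_e$ by a procedure that knows its own index $e$. The procedure works in phases $\nu=1,2,\dots$ and keeps a number $u$, initially $0$, that exceeds all numbers enumerated so far.

In phase $\nu$, let $U$ consist of the numbers enumerated so far and all numbers at least $u$. Simulate the learner on $L(e,U)$. By dovetailing, search for a stage $n\ge\nu$ and a number $y\ge u$ such that the $n$th hypothesis generates $g_y$, and $y$ exceeds every number whose membership in $U$ was used for the examples or the query answers up to stage $n$. When the search succeeds, enumerate $u,\dots,y-1$, set $u$ to $y+1$, and begin the next phase.

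If some phase never ended, its set $U$ would equal $U_e\cup[u,\infty)$. Then $L(e,U)\in\mathcal C$, the learner would eventually be correct, and the search would succeed. So every phase ends. The set $U_e$ agrees below $y$ with the set $U$ of phase $\nu$, and $y\notin U_e$. Hence on $L(e,U_e)$ the learner outputs the same $n$th hypothesis as in the simulation, and this hypothesis generates $g_y\notin L(e,U_e)$. Since $n\ge\nu$ and $\nu$ is arbitrary, the learner is wrong infinitely often on $L(e,U_e)\in\mathcal C$, a contradiction.
\end{proof}

\section{Conclusions}

We have extended distributional learning of graph languages from fixed-interface clause systems to descending clause systems. The extension admits predicates of higher arity, patterns of unrestricted size, and clauses that modify a graph at an arbitrary place. It reaches languages of unbounded treewidth and NP-complete languages, because the learner checks local support instead of parsing. For connected graphs, the update time is polynomial, and the mind changes and the further data needed are polynomial in the data read up to the arrival of a representative sample.

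Three questions remain. First, the degree of our polynomials grows with $k$ and has not been optimized; on the classes of~\cite{SMSU26} we do not claim a faster update. Second, for disconnected graphs the bounds of Theorem~\ref{thm:main} contain the term $2^{c(G)}$, and we do not know whether it is necessary. Third, there are systems between Theorems~\ref{thm:main} and~\ref{thm:negative}, in which an arbitrary premise may have the same size as the conclusion. They are learnable by enumeration, and it would be interesting to know whether they admit polynomial bounds of the kind proved here.

\end{document}
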